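# A short existence proof for an optimization problem related to economic equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract:** The paper gives a short proof of Naniewicz's existence theorem for finitely many convex minimization problems coupled through a price vector. The objectives are finite and lower semicontinuous on the nonnegative orthant and have nonempty bounded sets of minimizers there. The budgets are continuous and positive, and the convex market function satisfies a growth condition. Brouwer's theorem and one saddle inequality yield both the equilibrium and the properties of the multipliers. One accessory assertion of the original theorem, the convexity of the values of the reduced operator, is proved in the sense used in the original argument and is shown to be false when read literally.

**Keywords:** economic equilibrium, variational inequalities, saddle point, proximal mapping, Brouwer's theorem.

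## 1. Introduction

Suppose that each of $m$ traders minimizes a convex function $V_j$ over the bundles $x\in\mathbb R^n_+$ with $\langle A_j\pi,x\rangle\le\phi_j(\pi)$. We look for a price vector $\pi\in\mathbb R^n_+$ and minimizers $x_j$ such that $\sum_jA_j^Tx_j$ is a subgradient at $\pi$ of a given convex function $\Phi$ restricted to $\mathbb R^n_+$.

The solvability of this problem is the main result of Naniewicz (2002, Theorem 3). His argument obtains multipliers from Fenchel duality and studies their dependence on the price. It then builds from them a multivalued operator $\mathcal R$, to which an existence theorem for multivalued variational inequalities is applied.

Here bundles, multipliers and prices are found together, as a fixed point of one continuous single-valued mapping. Two estimates are needed, and both come from inserting the origin into an inequality. No duality theorem, multivalued fixed point theorem or approximating sequence of problems is used. The existence proof also needs no continuity property of budget sets, demands or multipliers.

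Our goals are to:

1. Prove existence under hypotheses (H1)–(H3) below, which follow from those of Naniewicz;

2. Derive the other assertions of his theorem from the same saddle inequality;

3. Correct one of them. The values of $\mathcal R$ are convex if only the traders' optimal bundles enter its definition, as the original proof presumes. They need not be convex if the defining formula is taken literally.

Section 2 contains the hypotheses and a classical lemma. Section 3 deals with the traders and Section 4 with the market. The existence proof consists of Lemmas 1 and 2, Proposition 1 and Theorem 2. Section 5 gives two cases in which the literal convexity assertion is true. Section 6 shows that it fails in general, and that the existence theorem in turn implies Brouwer's theorem.

The closest earlier method is that of Jofré, Rockafellar and Wets (2007), developed for a Walrasian model of consumption and production. Treating the budget multipliers as unknowns of a variational inequality, and truncating that inequality by explicit estimates, is their idea. The saddle point form of optimality (Kuhn and Tucker, 1951) and the bounding of multipliers at a strictly feasible point are classical. Geanakoplos (2003) used quadratic perturbations to replace Kakutani's theorem by Brouwer's in equilibrium proofs. The contribution here is to reduce Naniewicz's theorem, with these tools, to the single inequality (8) and its value at the origin.

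For comparison, the traditional route (see Arrow and Debreu, 1954) would require continuity of the budget sets, upper semicontinuity of demand and a multivalued fixed point theorem, followed by a separate multiplier rule. Later treatments of related problems, under other hypotheses, retain the multivalued operators (see Naniewicz and Nockowska, 2006, Naniewicz, 2007). For a recent derivation of such multivalued existence theorems, by partitions of unity and a passage to the limit, see Gourdel et al. (2026).

## 2. Statement of the problem

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm. The index $j$ runs over $1,\dots,m$. The hypotheses are the following.

**(H1)** The functions $V_j,\Phi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ are convex, proper and lower semicontinuous, and $V_j$ is finite on $\mathbb R^n_+$. The functions $\phi_j:\mathbb R^n_+\to(0,+\infty)$ are continuous. The $n\times n$ matrices $A_j$ have nonnegative entries.

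**(H2)** The set of minimizers of $V_j$ over $\mathbb R^n_+$ is nonempty and bounded.

**(H3)** There is $M>0$ such that, for $\tau\in\mathbb R^n_+$,

$$\Phi(\tau)\le\Phi(0)+\sum_j\phi_j(\tau)\quad\Longrightarrow\quad|\tau|\le M.$$

Note that (H3) forces $\Phi(0)<+\infty$.

**Problem (P):** Find $\pi,x_1,\dots,x_m\in\mathbb R^n_+$ such that

$$x_j\in D_j(\pi):=\operatorname{argmin}\{V_j(y):\ y\in\mathbb R^n_+,\ \langle A_j\pi,y\rangle\le\phi_j(\pi)\},\tag*{$(PM)_j$}$$

$$\Big\langle-\sum_jA_j^Tx_j,\ \tau-\pi\Big\rangle+\Phi(\tau)-\Phi(\pi)\ge0,\qquad\forall\tau\in\mathbb R^n_+.\tag*{$(PE)$}$$

Let $\overline V_j=V_j+\operatorname{ind}_{\mathbb R^n_+}$, where $\operatorname{ind}$ denotes the indicator function, and let $\overline V_j^\star$ be its conjugate. Three textbook results will be used.

* Brouwer's theorem: a continuous mapping of a nonempty compact convex subset of $\mathbb R^N$ into itself has a fixed point.

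* If one sublevel set of a convex, proper, lower semicontinuous function on $\mathbb R^n$ is nonempty and bounded, then all are bounded (Rockafellar, 1970, Corollary 8.7.1). Hence, by (H2),

$$\{x\in\mathbb R^n_+:V_j(x)\le V_j(0)\}\ \text{ is bounded.}\tag{1}$$

* The subgradients of the conjugate are given by (Rockafellar, 1970, Theorem 23.5)

$$\partial\overline V_j^\star(\mu)=\operatorname{argmin}\{V_j(y)-\langle\mu,y\rangle:\ y\in\mathbb R^n_+\}.\tag{2}$$

REMARK 1. Conditions (H1) and (H3) are among the hypotheses of Naniewicz (2002, Theorem 3). In place of (H2) he assumes that $\operatorname{Dom}\partial\overline V_j^\star\supset\mathbb R^n_-$, that $\partial\overline V_j=\partial V_j+\partial\operatorname{ind}_{\mathbb R^n_+}$, and that

$$E_j=\{x\in\mathbb R^n_+:\ \langle v,x\rangle\le0\text{ for some }v\in\partial V_j(x)\}$$

is bounded. These conditions imply (H2). By the first one and (2) with $\mu=0$, minimizers exist. By the second, each minimizer $x$ admits $v\in\partial V_j(x)$ with $\langle v,y-x\rangle\ge0$ for all $y\in\mathbb R^n_+$, and $y=0$ gives $x\in E_j$. His further conditions on $\operatorname{Ker}A_j$ and $\operatorname{Dom}\Phi$ will not be needed.

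His theorem also describes the multipliers and a reduced operator. For $\tau\in\mathbb R^n_+$, let $\Lambda_j(\tau)$ be the set of $\alpha\ge0$ for which some $x$ satisfies

$$x\in\partial\overline V_j^\star(-\alpha A_j\tau),\qquad\big(\phi_j(\tau)-\langle A_j\tau,x\rangle\big)(t-\alpha)\ge0,\quad\forall t\ge0.\tag{3}$$

This is the solution set of his inequality (33), which reappears with misprints as his (42). Put

$$Y_j(\tau):=\partial\overline V_j^\star\big(-\Lambda_j(\tau)A_j\tau\big)=\bigcup_{\alpha\in\Lambda_j(\tau)}\partial\overline V_j^\star(-\alpha A_j\tau),\tag{4}$$

$$\mathcal R(\tau):=-\sum_jA_j^TY_j(\tau),\qquad\mathcal R_0(\tau):=-\sum_jA_j^TD_j(\tau).\tag{5}$$

The values of both operators lie in $\mathbb R^n_-$. The first is Naniewicz's formula taken literally. The proof of his Proposition 4 treats every element of $Y_j(\tau)$ as a solution of the trader's problem, and so concerns $\mathcal R_0$. Both readings will be covered.

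We close the preliminaries with a classical lemma (see Hartman and Stampacchia, 1966, for $G=0$, and Ekeland and Temam, 1976, Chapter II). Its usual proof, by the proximal mapping of Moreau (1965), is included.

LEMMA 1. *Let $K\subset\mathbb R^N$ be nonempty, compact and convex. Let $F:K\to\mathbb R^N$ be continuous, and let $G:K\to\mathbb R\cup\{+\infty\}$ be convex, proper and lower semicontinuous. Then there is $z\in K$ with $G(z)<+\infty$ and*

$$\langle F(z),w-z\rangle+G(w)-G(z)\ge0,\qquad\forall w\in K.\tag{6}$$

*Proof.* For $u\in\mathbb R^N$ let $p=p(u)$ be the unique minimizer of $G(w)+\frac12|w-u|^2$ over $K$. Comparing $p$ with $p+s(w-p)$, using convexity and letting $s\downarrow0$, we get

$$\langle p-u,w-p\rangle+G(w)-G(p)\ge0,\qquad\forall w\in K.\tag{7}$$

Let $p'=p(u')$. Adding (7) for $u$ with $w=p'$ to (7) for $u'$ with $w=p$ gives $|p-p'|^2\le\langle u-u',p-p'\rangle$. So $p(\cdot)$ is continuous. By Brouwer's theorem $z=p(z-F(z))$ for some $z\in K$, and then (7) becomes (6). ■

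## 3. Minimization problem $(PM)_j$

In this section (H1) and (H2) are assumed. Let $Z=\mathbb R^n_+\times\mathbb R_+$ and introduce the Lagrangian

$$L_j(\tau;y,t):=V_j(y)+t\big(\langle A_j\tau,y\rangle-\phi_j(\tau)\big),\qquad\tau\in\mathbb R^n_+,\ (y,t)\in Z.$$

Denote by $S_j(\tau)$ the set of $(x,\alpha)\in Z$ which satisfy the saddle inequality

$$L_j(\tau;x,t)\le L_j(\tau;y,\alpha)\tag{8}$$

for all $(y,t)\in Z$. At $(y,t)=(0,0)$ this inequality reads

$$V_j(x)+\alpha\phi_j(\tau)\le V_j(0).\tag{9}$$

LEMMA 2. *(a) If $(x,\alpha)\in S_j(\tau)$, then $x\in D_j(\tau)$.*

*(b) For each nonempty compact $C\subset\mathbb R^n_+$ there is $r>0$ such that $|(x,\alpha)|<r$ whenever $(x,\alpha)\in Z$ satisfies (9) for some $j$ and some $\tau\in C$.*

*Proof.* (a) Letting $t\to+\infty$ in (8) gives $\langle A_j\tau,x\rangle\le\phi_j(\tau)$. Taking $t=0$ gives $V_j(x)\le V_j(y)$ for each $y\in\mathbb R^n_+$ which meets the same constraint.

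(b) By (9), $x$ lies in the bounded set (1), and $0\le\alpha\le\big(V_j(0)-\min_{\mathbb R^n_+}V_j\big)/\min_C\phi_j$. ■

PROPOSITION 1. *Let $C\subset\mathbb R^n_+$ be nonempty, compact and convex, and let $\Psi:C\to\mathbb R\cup\{+\infty\}$ be convex, proper and lower semicontinuous. Then there are $\pi\in C$ and $(x_j,\alpha_j)\in S_j(\pi)$, $j=1,\dots,m$, such that $\pi$ minimizes $\Psi-\langle\sum_jA_j^Tx_j,\cdot\rangle$ over $C$.*

*Proof.* Take $r$ from Lemma 2(b) and let $Q=\{(y,t)\in Z:|(y,t)|\le r\}$. Apply Lemma 1 on $K=Q^m\times C$, with $z=\big((x_j,\alpha_j)_j,\pi\big)$ and

$$G(z)=\sum_jV_j(x_j)+\Psi(\pi),\qquad F(z)=\Big(\big(\alpha_jA_j\pi,\ \phi_j(\pi)-\langle A_j\pi,x_j\rangle\big)_j,\ -\sum_jA_j^Tx_j\Big).$$

Varying only the last component in (6) gives the minimizing property of $\pi$. Varying only the $j$-th pair gives, for all $(y,t)\in Q$,

$$\begin{aligned}0&\le V_j(y)-V_j(x_j)+\alpha_j\langle A_j\pi,y-x_j\rangle+(t-\alpha_j)\big(\phi_j(\pi)-\langle A_j\pi,x_j\rangle\big)\\&=L_j(\pi;y,\alpha_j)-L_j(\pi;x_j,t).\end{aligned}$$

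Since $(0,0)\in Q$, inequality (9) holds for $(x_j,\alpha_j)$ and $\pi$, so $|(x_j,\alpha_j)|<r$. The displayed expression is a convex function of $(y,t)\in Z$. It vanishes at $(x_j,\alpha_j)$ and is nonnegative on $Q$, which is a neighbourhood of that point in $Z$. A local minimum of a convex function is global, so $(x_j,\alpha_j)\in S_j(\pi)$. ■

This is all that the existence theorem requires. The rest of the section serves the additional assertions.

Say that a multivalued mapping $T$ from $\mathbb R^n_+$ into a Euclidean space *has compact graphs* if $\{(\tau,v):\tau\in C,\ v\in T(\tau)\}$ is compact for every compact $C\subset\mathbb R^n_+$. Such a mapping has compact values. It is also upper semicontinuous. Otherwise there would be an open $U\supset T(\tau)$, points $\tau_k\to\tau$ and $v_k\in T(\tau_k)\setminus U$, and a cluster point of $(v_k)$ would lie in $T(\tau)\setminus U$.

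THEOREM 1. *Under (H1) and (H2), the mappings $D_j$ and $\Lambda_j$ have nonempty convex values and compact graphs. Moreover,*

$$S_j(\tau)=D_j(\tau)\times\Lambda_j(\tau),\qquad D_j(\tau)\subset\partial\overline V_j^\star(-\alpha A_j\tau)\quad\forall\alpha\in\Lambda_j(\tau).\tag{10}$$

*Proof.* Proposition 1 with $C=\{\tau\}$ and $\Psi=0$ shows that $S_j(\tau)\ne\emptyset$. For fixed $(y,t)$, the difference $L_j(\tau;x,t)-L_j(\tau;y,\alpha)$ is convex in $(x,\alpha)$ and lower semicontinuous in $(\tau,x,\alpha)$. Hence $S_j$ has convex values and a closed graph. By Lemma 2(b) it has compact graphs. These properties pass to projections, so it remains to prove (10).

Inequality (8) holds on $Z$ exactly when its two special cases $t=\alpha$ and $y=x$ hold. By (2), these are the two conditions in (3). Thus $\Lambda_j(\tau)$ is the projection of $S_j(\tau)$ onto the last coordinate, and Lemma 2(a) gives $S_j(\tau)\subset D_j(\tau)\times\Lambda_j(\tau)$.

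Conversely, let $x'\in D_j(\tau)$ and $\alpha\in\Lambda_j(\tau)$, and choose $x$ with $(x,\alpha)\in S_j(\tau)$. For all $(y,t)\in Z$,

$$L_j(\tau;x',t)\le V_j(x')=V_j(x)=L_j(\tau;x,0)\le L_j(\tau;y,\alpha).$$

So $(x',\alpha)$ belongs to $S_j(\tau)$ and therefore satisfies (3). This proves both parts of (10). ■

## 4. Problem $(PE)$

The restriction of prices to a compact set is removed by a second test at the origin.

THEOREM 2. *Under (H1)–(H3), Problem (P) has a solution.*

*Proof.* Apply Proposition 1 with $C=\{\tau\in\mathbb R^n_+:|\tau|\le M+1\}$ and $\Psi=\Phi|_C$, which is proper because $\Phi(0)<+\infty$. By Lemma 2(a), $x_j$ solves $(PM)_j$. The price $\pi$ minimizes the convex function $\Phi-\langle\sum_jA_j^Tx_j,\cdot\rangle$ over $C$. Comparison with $0\in C$ gives

$$\Phi(\pi)\le\Phi(0)+\sum_j\langle A_j\pi,x_j\rangle\le\Phi(0)+\sum_j\phi_j(\pi),$$

so $|\pi|\le M$ by (H3). Hence $\pi$ is a local, and thus global, minimizer of that function over $\mathbb R^n_+$. This is $(PE)$. ■

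We can now assemble the complete statement.

THEOREM 3. *Assume (H1)–(H3); in particular, the hypotheses of Naniewicz (2002, Theorem 3) suffice. Then:*

*(i) Problem (P) has at least one solution.*

*(ii) Each $\Lambda_j$ is upper semicontinuous on $\mathbb R^n_+$, with nonempty, convex and compact values.*

*(iii) Every solution of (P) satisfies $x_j\in\partial\overline V_j^\star(-\Lambda_j(\pi)A_j\pi)$ for all $j$, and there is $X\in\mathcal R_0(\pi)\subset\mathcal R(\pi)$ such that*

$$\langle X,\tau-\pi\rangle+\Phi(\tau)-\Phi(\pi)\ge0,\qquad\forall\tau\in\mathbb R^n_+.\tag{11}$$

*(iv) Both $\mathcal R_0$ and $\mathcal R$ are upper semicontinuous on $\mathbb R^n_+$, with nonempty compact values. The values of $\mathcal R_0$ are convex.*

*Proof.* Assertion (i) is Theorem 2, and (ii) follows from Theorem 1. By (10), $\emptyset\ne D_j(\tau)\subset Y_j(\tau)$. Hence $\emptyset\ne\mathcal R_0(\tau)\subset\mathcal R(\tau)$, and (iii) holds with $X=-\sum_jA_j^Tx_j$. The operator $\mathcal R_0$ inherits convex values and compact graphs from the $D_j$.

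It remains to show that $\mathcal R$ has compact graphs. Its graph over a compact $C$ is a linear image of the set of all $\big(\tau,(x_j,\alpha_j)_j\big)\in C\times Z^m$ such that, for each $j$,

$$\alpha_j\in\Lambda_j(\tau),\qquad V_j(x_j)+\alpha_j\langle A_j\tau,x_j-y\rangle\le V_j(y)\quad\forall y\in\mathbb R^n_+.$$

By Theorem 1 and the lower semicontinuity of $V_j$, this set is closed and the $\alpha_j$ are bounded on it. Since $A_j$ has nonnegative entries, the choice $y=0$ places $x_j$ in the bounded set (1). So the set is compact. ■

REMARK 2. By (5), any $\pi\in\mathbb R^n_+$ which satisfies (11) with some $X\in\mathcal R_0(\pi)$ is the price vector of a solution of (P). With $\mathcal R$ in place of $\mathcal R_0$ this can fail, as Example 1 below shows.

## 5. Special cases

The literal operator $\mathcal R$ does have convex values in two common situations. Either one covers the positive definite quadratic objectives studied by Naniewicz.

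COROLLARY 1. *Assume (H1) and (H2). Suppose that each $V_j$ is either strictly convex on $\mathbb R^n_+$ or differentiable at every point of $\mathbb R^n_+$. Then $\mathcal R$ has convex values.*

*Proof.* It suffices to show that each $Y_j(\tau)$ is convex. If $V_j$ is strictly convex, the sets (2) have at most one element, and (10) gives $Y_j(\tau)=D_j(\tau)$.

If $V_j$ is differentiable, fix $x\in D_j(\tau)$ and let $\alpha\in\Lambda_j(\tau)$. By (10) we may use (8) with $(y,t)=(sx,s\alpha)$, $s\ge0$. This shows that $V_j(sx)+s\alpha\phi_j(\tau)$ is minimal at $s=1$, whence $\alpha=-\langle\nabla V_j(x),x\rangle/\phi_j(\tau)$. So $\Lambda_j(\tau)$ is a singleton, and $Y_j(\tau)$ is one of the convex sets (2). ■

## 6. Examples

EXAMPLE 1. *The values of $\mathcal R$ need not be convex.* Take $m=1$, $n=2$, $A=I$, $\phi\equiv1$ and

$$V(y)=|y_1-1|+2|y_2-1|,\qquad\Phi(\tau)=\tau_1+\tau_2.$$

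All of Naniewicz's hypotheses hold. Indeed, $V$ is finite and coercive, and $E\subset\{V\le V(0)\}$ by the subgradient inequality; the conditions on $A$, $\phi$ and $\Phi$ are immediate.

At $\pi=(1,1)$, formula (2) gives

$$\partial\overline V^\star(-\alpha\pi)=\begin{cases}\{(1,1)\}&\text{if }0\le\alpha<1,\\ [0,1]\times\{1\}&\text{if }\alpha=1,\\ \{(0,1)\}&\text{if }1<\alpha<2,\\ \{0\}\times[0,1]&\text{if }\alpha=2,\\ \{(0,0)\}&\text{if }\alpha>2.\end{cases}$$

Condition (3) asks for an element $y$ of this set with $y_1+y_2\le1$, and with equality if $\alpha>0$. Hence $\Lambda(\pi)=[1,2]$, $D(\pi)=\{(0,1)\}$ and

$$-\mathcal R(\pi)=\big([0,1]\times\{1\}\big)\cup\big(\{0\}\times[0,1]\big).$$

This set is not convex.

Moreover, $X=-(1,1)\in\mathcal R(\pi)$ satisfies (11). Yet $\pi$ is not an equilibrium price, since $(PE)$ would require the bundle $(1,1)$, which exceeds the budget. Thus the literal convexity assertion of Naniewicz (2002, Proposition 4 and Theorem 3) is false, and his reduction of (P) to (11) requires $\mathcal R_0$. His existence assertion holds nonetheless, by Theorem 2.

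EXAMPLE 2. *Theorem 2 implies Brouwer's theorem for a cube.* The observation is in the spirit of Uzawa (1962). Let $h:[1,2]^n\to[1,2]^n$ be continuous, and extend it to $\mathbb R^n_+$ by composing it with the projection onto the cube. With $e_j$ the $j$-th unit vector, take

$$m=n,\qquad A_j=I,\qquad\phi_j=h_j,\qquad V_j(y)=|y-2e_j|^2,\qquad\Phi(\tau)=\sum_i\tau_i.$$

Then (H1)–(H3) hold. At a solution with $\pi=(p_1,\dots,p_n)$ we have $x_j=s_je_j$, where $s_j$ is the largest number in $[0,2]$ with $p_js_j\le h_j(\pi)$. Condition $(PE)$ says that $s_j\le1$ and $p_j(1-s_j)=0$. Since $s_j<2$, the budget is exhausted, and $h_j(\pi)=p_js_j=p_j$. So $\pi$ lies in the cube and is a fixed point of $h$. The only topological tool in our proof is therefore no stronger than the theorem requires.
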